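# SHARP RATES FOR INTERIOR-POINT NETWORKS: BELOW THE MIDDLE DIMENSION, HIGHER CONNECTIVITY DOES NOT HELP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bisection projection repairs an infeasible neural network (NN) prediction by moving it toward one of $m$ interior points, which a second network computes from the input. We ask how close the best of these $m$ outputs can be kept to a constraint set in $[0,1]^n$. The error is measured in the sup norm and in the worst case, with no limit on network size or input dimension. Its optimal order is $m^{-1/n}$ for arbitrary strictly feasible sets, $m^{-1/(n-1)}$ for connected ones, and $m^{-1/(n-2)}$ for simply connected ones when $n=3$ or $n\ge5$. For $(n-2)$-connected sets it is exactly $1/(2m)$. These rates suggest that each vanishing homotopy group saves one dimension. Our main result shows that this is false: the order stays at $m^{-1/(n-2)}$ for $k$-connected sets whenever $1\le k\le(n-3)/2$. The bounds match up to an absolute constant, and in these hard instances both the sets and their boundaries move continuously. For $k\ge2$ the construction uses Miller's solution of the Sullivan conjecture, and its input dimension is finite but not explicit.

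## 1 INTRODUCTION

An NN trained to solve a parametric optimization problem may return a point that violates the constraints. Homeomorphic projection corrects such errors when the constraint set is a topological ball (LCL24). *Bisection Projection* (BP) is designed for general compact sets (Ano; LC25). In the multi-point version of (Ano), an interior-point network (IPNN) proposes $m$ points, and the algorithm bisects the segment from each of them to the prediction.

The guarantee for BP is conditional. Theorem 2 of (Ano) assumes that the IPNN is *universally valid*, meaning that its outputs are feasible on every input. That paper leaves open a lower bound on the number of interior points required. We study this question for the network that has to produce the points. We ask less than universal validity: on each input, one of the $m$ outputs should be close to feasible. Our contributions are the following.

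▷ In Sec. 4, we construct highly connected constraint sets that stay away from all outputs of any continuous network on some input.

▷ In Sec. 5.1, we show that connectedness saves one dimension in the rate and that simple connectedness saves a second.

▷ In Sec. 5.2, we prove that $k$-connectedness saves nothing more for $k\le(n-3)/2$. We also find the exact error for arbitrary sets and for $(n-2)$-connected sets.

Table 1 collects the rates. All are worst cases over the input dimension.

**Table 1:** Optimal error with $m$ heads. The constants in $\asymp$ are absolute.

| Strictly feasible set | Range | Error |
|---|---|---|
| non-empty | $n\ge2$ | $1/(2\lfloor m^{1/n}\rfloor)$ |
| connected | $n\ge2$ | $\asymp m^{-1/(n-1)}$ |
| simply connected | $n=3$ or $n\ge5$ | $\asymp m^{-1/(n-2)}$ |
| **$k$-connected** | $2\le k\le(n-3)/2$ | $\asymp m^{-1/(n-2)}$ |
| $(n-2)$-connected | $n\ge2$ | $1/(2m)$ |
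| $(n-1)$-connected | $n\ge2$ | $0$ |

## 2 RELATED WORK

**Feasibility recovery.** Soft-radial projection treats convex sets (SK26), and homeomorphic projection treats topological balls (LCL24). Learned autoencoder projections apply more widely but do not guarantee feasibility (CD26). For BP, Prop. 5.1 of (Ano) bounds the eccentricity of the best $m$ interior points by $O(m^{-1/(n-1)})$. Those points are chosen for one fixed input, so the bound does not say whether a network can produce them.

**Selections and genus.** Under suitable continuity assumptions, $k$-connected values admit a continuous selection over a domain of dimension $k+1$ (Mic56). Contractible values with open graph admit one over any finite-dimensional cube (Usp98). Our Lemma B.1 is the usual skeleton argument behind such results (see Gut18), and the last row of Table 1 is a case of Uspenskij's theorem. The Schwarz genus counts the local sections needed to cover a base (Sch66), and it bounds the branching of algorithms from below (Sma87). We are not aware of earlier sharp rates in $m$ under connectivity assumptions.

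**Avoiding obstacles.** Our safe complexes are two-dimensional analogues of the havens of (ST93). The graph case uses the standard count of canonical grid paths, as in (MU26). The random cones follow ideas used in (Kah09; Gro10).

**Cohomological dimension.** Dranishnikov built infinite-dimensional compacta of finite cohomological dimension from Edwards–Walsh modifications (Wal81; Dra88). Dydak and Walsh reached cohomological dimension two using Miller's theorem (DW93; Mil84), and Levin developed the method further (Lev01). The extension and compactness argument in Appendix A.3 comes from this line of work. Our contribution is to apply it to a family of safe complexes and to turn the outcome into constraint sets in a fixed dimension with the sharp rate.

## 3 SETTING AND OPEN ISSUE

Let $n\ge2$ and $X=[0,1]^n$. Distances are in the sup norm unless stated otherwise. An *instance* consists of an input domain $\Theta=[0,1]^d$, for any finite $d$, and a continuous function $g:\mathbb R^n\times\Theta\to\mathbb R$. Several inequalities can be merged by taking their maximum. Write

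$$\mathcal C_\theta=\{x:g(x,\theta)\le0\},\qquad U_\theta=\{x:g(x,\theta)<0\}.$$

**Assumption 1.** For every $\theta$, we have $\mathcal C_\theta\subseteq X$ and $U_\theta\neq\emptyset$.

A non-empty space is *$k$-connected* if every map into it from a sphere of dimension at most $k$ extends over the ball. Thus $k=-1,0,1$ mean non-empty, path-connected and simply connected. An instance is $k$-connected if every $U_\theta$ is. It is *regular* if $U_\theta=\operatorname{int}\mathcal C_\theta$ and $\mathcal C_\theta=\overline{U_\theta}$ for all $\theta$, and both $\mathcal C_\theta$ and $\partial\mathcal C_\theta$ are continuous in the Hausdorff metric.

For continuous *heads* $\psi_1,\dots,\psi_m:\Theta\to\mathbb R^n$, define

$$\operatorname{err}(\psi)=\sup_{\theta}\min_{i}\operatorname{dist}(\psi_i(\theta),\mathcal C_\theta),\qquad E_k(n,m)=\sup_{k\text{-connected instances}}\ \inf_\psi\ \operatorname{err}(\psi).$$

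ReLU networks approximate continuous maps uniformly, so restricting to them leaves the infimum unchanged. A universally valid IPNN has error zero.

**Open issue.** A fixed grid, which ignores the input, has error of order $m^{-1/n}$. For topological balls, one head has error zero. We want to know how much of this gain survives under assumptions between the two.

## 4 THE TRAP CONSTRUCTION

Let $\Delta=X^m$. We regard $z=(z_1,\dots,z_m)\in\Delta$ as the positions of $m$ obstacles. If the input is $z$ itself, Brouwer's theorem gives an input at which each head, clipped to $X$, sits on its obstacle. A constraint set that avoids the obstacles then avoids the heads. We need a more flexible form of this argument.

### 4.1 From Traps to Instances

Write $L^{(j)}$ for the $j$-skeleton of a complex $L$.

**Definition 4.1 (Trap).** A *$(k,r)$-trap* is a finite simplicial complex $L$ with continuous maps $q=(q_1,\dots,q_m):L\to\Delta$ and $\Phi:L^{(k+1)}\to X$ such that:

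- **(T1)** Every continuous map $L\to\Delta$ agrees with $q$ at some point.
- **(T2)** $\|\Phi(y)-q_i(b)\|>r$ for all $i$ whenever $y\in L^{(k+1)}$ and $b\in L$ lie in a common simplex.

**Proposition 4.1.** *Let $k\ge0$ and $n\ge2k+3$. A $(k,r)$-trap yields a regular instance, with all $U_\theta$ and $\mathcal C_\theta$ $k$-connected, on which any $m$ heads have error greater than $r$. If $L$ triangulates $\Delta$, one can take $d=nm$.*

The feasible set at $b$ is roughly a thickened copy of the $(k+1)$-skeleton of the simplex containing $b$. That skeleton is $k$-connected, and the condition $n\ge2k+3$ lets us embed it.

### 4.2 Safe Complexes

For $j\in\{1,2\}$ and $n>j$, put

$$r_j=\tfrac12\,(11000\,n^2m)^{-1/(n-j)}.$$

**Proposition 4.2.** *There are a finite $j$-dimensional complex $Y$, a continuous map $\phi:Y\to X$, and $\eta>0$ with the following property. Each non-empty $Z\subseteq\Delta$ of diameter at most $3\eta$ can be assigned a $(j-1)$-connected subcomplex $V(Z)\subseteq Y$ so that:*

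*(i) $Z\subseteq Z'$ implies $V(Z')\subseteq V(Z)$;*

*(ii) $\|\phi(y)-z_i\|>r_j$ for all $y\in V(Z)$, all $z\in Z$ and all $i$.*

### 4.3 Raising the Connectivity at No Cost in Distance

**Proposition 4.3.** *For $n\ge2$ there is a $(0,r_1)$-trap. For $n\ge3$ and every $k\ge1$ there is a $(k,r_2)$-trap. When $k\le1$, the complex $L$ can be a triangulation of $\Delta$.*

The radius $r_2$ does not depend on $k$. For $k\ge2$, the groups $\pi_2,\dots,\pi_k$ of the safe complex $V$ obstruct the construction of $\Phi$. We therefore enlarge the input so that it also records a point of the $k$-th Postnikov section of $V$. This space has the same $(k+1)$-skeleton as $V$, which gives (T2). The heads can see the added information, but Miller's theorem implies that they cannot use it to escape (T1).

## 5 PERFORMANCE ANALYSIS

### 5.1 Achievable Error

**Theorem 1.** *Let $n\ge2$ and $m\ge1$.*

*(i) If $k\in\{-1,0,1\}$ and $a=n-k-1\ge1$, then $E_k(n,m)\le 1/(2\lfloor m^{1/a}\rfloor)$. The bound with $a=n-1$ also holds for all regular instances, connected or not.*

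*(ii) Every $(n-1)$-connected instance has a ReLU network $\psi$ with $\psi(\theta)\in U_\theta$ for all $\theta$.*

*(iii) $E_{n-2}(n,m)\le1/(2m)$.*

In (i), the network selects $k+1$ coordinates and lays a grid over the others. This works because open subsets of the line and of the plane have no homotopy in degrees at least one and two, respectively. The corresponding statement fails in $\mathbb R^3$, since $\pi_3(S^2)\ne0$. The next theorem shows that no other method can do better in the stated range.

### 5.2 Matching Lower Bounds

**Theorem 2.** *Let $k\ge0$, $n\ge2k+3$ and $m\ge1$. Put $a=n-1$ if $k=0$, and $a=n-2$ if $k\ge1$. There is a regular instance, with all $U_\theta$ and $\mathcal C_\theta$ $k$-connected, on which any $m$ continuous heads satisfy*

$$\operatorname{err}(\psi)>\tfrac12\,(11000\,n^2m)^{-1/a}.\tag{1}$$

*For $k\le1$ it has $d=nm$. In particular,*

$$\tfrac1{630}\,m^{-1/a}\le E_k(n,m)\le m^{-1/a}.$$

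When $m$ is a perfect $a$-th power, the ratio between (1) and the upper bound from Theorem 1 tends to one as $n\to\infty$, uniformly in $m$ and $k$.

**Proposition 5.1.** *For $n\ge2$, we have $E_{-1}(n,m)=1/(2\lfloor m^{1/n}\rfloor)$ and $E_{n-2}(n,m)=1/(2m)$.*

### 5.3 Discussions

**Consequences for repair schemes.** The instance in Theorem 2 satisfies the standing assumption of (Ano) and has no universally valid IPNN of any size. Bisection steps do not remove the difficulty. Consider a scheme that tests at most $T$ points for feasibility and returns one of them or one further point. Suppose that, once the earlier answers are fixed, each of these points is a continuous function on $\Theta$. The branch on which all tests fail defines at most $T+1$ heads. Theorem 2 with $m=T+1$ gives an input that follows this branch and whose output is at least as far from feasible as in (1). For BP with $m'$ heads and $K$ steps, one can take $T=m'(K+1)+1$.

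**Why the input must be enlarged.** The plain obstacle argument cannot prove Theorem 2 for $k\ge2$. It is limited to the rate $m^{-1/(n-k-1)}$ that the other rows of Table 1 suggest.

**Proposition 5.2.** *Let $0\le k\le n-2$ and $m=N^{n-k-1}$ for an integer $N\ge1$. Every $k$-connected instance with $\Theta=\Delta$ has an input $z$ with $\min_i\operatorname{dist}(z_i,\mathcal C_z)\le1/(2N)$.*

**Input dimension.** A $d$-cube has arbitrarily fine finite closed covers that split into $d+1$ families of disjoint sets. Choosing a feasible point for each set and extending continuously shows that $d+1$ heads always give error zero. Every hard instance therefore has $d\ge m$.

## 6 CONCLUSION AND LIMITATION

For guarantees that are uniform in the input dimension, connectedness and simple connectedness each improve the rate of an interior-point network by one dimension. Further connectivity, up to $(n-3)/2$, does not improve it.

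Three limitations remain.

1. For $(n-3)/2<k<n-2$, which includes simply connected sets in $\mathbb R^4$, we only obtain $1/(2m)\le E_k(n,m)\le m^{-1/(n-2)}$.
2. For $k\ge2$, the input dimension comes from a compactness argument, and we give no upper bound on it.
3. The results concern worst-case inputs. We do not estimate the probability of failure on random inputs, and we do not claim that the boundaries move in a Lipschitz manner.

# APPENDICES

## A PROOFS FOR THE CONSTRUCTION

### A.1 Proof for Proposition 4.1

View $L$ as a subcomplex of the standard simplex in $\mathbb R^p$, with $p\ge k+2$. Let $\Sigma$ be the $(k+1)$-skeleton of that simplex. By compactness, (T2) holds with $r+3\delta$ in place of $r$ for some $\delta>0$. Extend $\Phi$ to a map $\Sigma\to X$ by Tietze's theorem.

Since $n\ge2(k+1)+1$, general position gives a piecewise linear embedding $e:\Sigma\to(0,1)^n$ with $\|e-\Phi\|\le\delta$. Choose $R>3$ so that $\|\lambda-\lambda'\|_1\le6/R$ implies $\|e(\lambda)-e(\lambda')\|\le\delta$.

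**Step 1: a constraint on $\Sigma$.** Put $\beta(\lambda)=(\sum_{u:\lambda_u>0}1/\lambda_u)^{-1}$ if $\lambda$ has $k+2$ positive entries, and $\beta(\lambda)=0$ otherwise. On each $(k+1)$-simplex this is a multiple of the harmonic mean. It is therefore continuous, concave, strictly concave in the interior, and at most each barycentric coordinate of that simplex. For $\theta\in[0,1]^p$, define

$$w_\theta(\lambda)=R\sum_u\lambda_u\big(\max_v\theta_v-\theta_u\big)+\beta(\lambda)-3 .$$

Fix $\theta$ and a vertex $v$ maximizing $\theta_v$. The closed star $S$ of $v$ in $\Sigma$ contains $\Sigma^{(k)}$. It is a union of segments $\lambda(t)=(1-t)\mu+tv$ with $\mu_v=0$. Along such a segment,

$$w_\theta(\lambda(t))=(1-t)A+\beta(\lambda(t))-3\quad\text{for some }A\ge0.$$

The function $\beta(\lambda(t))$ is concave and lies between $0$ and $t$, so its slopes are at most one. If $A\le1$, then $w_\theta\le-1$ on the whole segment. If $A>1$, then $w_\theta$ decreases strictly to $-3$.

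Let $W=\{w_\theta\le c\}$ with $-1\le c\le0$. By the last paragraph, $W\cap S$ is star-shaped about $v$. Each simplex $s$ not contained in $S$ has dimension $k+1$ and meets $S$ in $\partial s$. The set $s\setminus W$ is convex and relatively open. If it is non-empty, it contains an interior point of $s$. Radial motion away from that point then deformation retracts $W\cap s$ onto $W\cap\partial s$.

Thus $W$ deformation retracts onto a contractible space with $(k+1)$-cells attached, so it is $k$-connected. The set $\{w_\theta<0\}$ is also $k$-connected, because each compact subset lies in some $W$ with $c<0$. Finally, every zero of $w_\theta$ is a limit of points where $w_\theta<0$. This follows from strict decrease in $S$ and from strict concavity outside $S$.

**Step 2: thickening.** Triangulate $X$ with mesh at most $\delta$ so that $e(\Sigma)$ is a full subcomplex. Let $\nu(x)$ be the total barycentric weight of $x$ on vertices outside $e(\Sigma)$. If $\nu(x)<1$, deleting that weight and renormalizing gives a point $e(\rho(x))$, where $\rho(x)\in\Sigma$ is continuous in $x$. Set

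$$g(x,\theta)=\nu(x)+(1-\nu(x))\,w_\theta(\rho(x))\quad\text{if }\nu(x)<1,$$

and $g=1$ elsewhere in $\mathbb R^n$. This is continuous, since $w$ is bounded and $\nu=1$ on $\partial X$.

If $g(x,\theta)\le0$, then $w_\theta(\rho(x))\le0$, and $g$ increases strictly with $\nu$ when $\rho$ is held fixed. Sliding $x$ to $e(\rho(x))$ therefore deformation retracts $\mathcal C_\theta$ onto $e(\{w_\theta\le0\})$ and $U_\theta$ onto $e(\{w_\theta<0\})$. Both sets are $k$-connected.

Each zero $x$ of $g(\cdot,\theta)$ is a limit of points of both signs:

- For positive values, increase $\nu$ with $\rho$ fixed. If $\nu(x)=0$, this is possible because an $n$-simplex containing $x$ has a vertex outside $e(\Sigma)$.
- For negative values, decrease $\nu$ if $\nu(x)>0$, and use Step 1 otherwise.

Hence $U_\theta=\operatorname{int}\mathcal C_\theta$, $\mathcal C_\theta=\overline{U_\theta}$ and $\partial\mathcal C_\theta=\{g(\cdot,\theta)=0\}$. The families $\mathcal C_\theta$ and $\partial\mathcal C_\theta$ have compact graphs, so they are upper semicontinuous. They are lower semicontinuous by persistence of strict signs and the intermediate value theorem. The instance is therefore regular.

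**Step 3: a bad input.** For $b\in L\subset\mathbb R^p$, put $\theta(b)=b/\max_ub_u$. Clipping the heads coordinatewise to $X$ does not increase their distances to points of $X$, so assume $\psi$ takes values in $\Delta$. By (T1), there is $b$ with $\psi(\theta(b))=q(b)$. Let $s$ be the smallest simplex containing $b$.

If $x\in\mathcal C_{\theta(b)}$, then $w_{\theta(b)}(\rho(x))\le0$, so $\rho(x)$ has weight at most $3/R$ outside $s$. Deleting that weight and renormalizing gives $y\in s\cap\Sigma$ with $\|y-\rho(x)\|_1\le6/R$. Therefore

$$\|x-\Phi(y)\|\le\|x-e(\rho(x))\|+\|e(\rho(x))-e(y)\|+\|e(y)-\Phi(y)\|\le3\delta .$$

It follows that $\|x-\psi_i(\theta(b))\|>r$ for all $i$. Since $\mathcal C_{\theta(b)}$ is compact, $\operatorname{err}(\psi)>r$. If $L$ triangulates $\Delta$, the same argument applies to $g(x,\theta(b))$ with $b\in\Delta$ as the input. □

### A.2 Proof for Proposition 4.2

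Let $r=r_j$, $N=\lceil1/(2r)\rceil$ and $Q=\{0,\frac1{N-1},\dots,1\}^n$. The grid spacing exceeds $2r$, and $N^{n-j}\ge11000\,n^2m$. Order $Q$ linearly, and let $Y$ be the $j$-skeleton of the abstract simplex on $Q$.

**The map $\phi$.** Take a point of $Y$ with weights $t_0,\dots,t_j$ on vertices $c^0<\dots<c^j$. Cut $[0,n]$ into consecutive intervals $J_0,\dots,J_j$ of lengths $nt_0,\dots,nt_j$. Define the $l$-th coordinate of $\phi$ as

$$\phi_l=\sum_{u=0}^j\big|J_u\cap[l-1,l]\big|\;c^u_l .$$

This is continuous and consistent on common faces.

**Few tuples are blocked.** Say that $z\in\Delta$ *blocks* a tuple in $Q^{j+1}$ if the image of the simplex spanned by its entries is at distance at most $r$ from some $z_i$. Repeated entries are allowed and may be given weight zero.

Fix a permutation of the entries and, for each of the $j$ cuts, a unit interval $[l-1,l]$ containing it. There are at most $(j+1)!\,n^j$ choices. For each choice, at least $n-j$ coordinates of $\phi$ equal the same coordinate of a specified entry. For a uniform random tuple, these specified values are independent and uniform on the grid. Each is within $r$ of a given number with probability at most $1/N$. The fraction of tuples blocked by $z$ is thus at most

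$$m\,(j+1)!\,n^jN^{-(n-j)}\le 6/11000<12^{-3}.$$

A tuple not blocked by $z$ remains unblocked near $z$, and there are finitely many tuples. A Lebesgue number therefore gives $\eta>0$ with the following property. Whenever $\operatorname{diam}Z\le3\eta$, the set $\mathcal B(Z)$ of tuples blocked by some point of $Z$ has density less than $12^{-3}$.

**Pruning.** Call a set $\tau\subseteq Q$ of size $l\le j+1$ *light* if appending $j+1-l$ independent uniform points gives a tuple in $\mathcal B(Z)$ with probability less than $12^{-(j+1-l)}$. The empty set is light. Let $V(Z)$ consist of the simplices all of whose subsets are light. Property (i) is immediate. Property (ii) holds because a light set extends to an unblocked tuple.

Suppose $\tau$ is light and $|\tau|\le j$. By Markov's inequality, $\tau\cup\{c\}$ fails to be light for less than $1/12$ of the points $c\in Q$. Now let $G\subseteq V(Z)$ be a subcomplex of dimension less than $j$ with at most eleven faces, counting the empty face. A union bound gives $c$ such that $\tau\cup\{c\}\in V(Z)$ for every $\tau\in G$.

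Taking $G$ empty shows that $V(Z)$ has a vertex. Taking two vertices shows that its graph has diameter at most two. This proves the case $j=1$. For $j=2$, a breadth-first spanning tree shows that $\pi_1(V(Z))$ is generated by closed walks of length at most five. Each such walk has at most eleven faces and so can be coned off. Hence $V(Z)$ is simply connected. □

### A.3 Proof for Proposition 4.3

Apply Prop. 4.2 with $j=\min\{k+1,2\}$. Let $\mathcal T$ triangulate $\Delta$ with mesh at most $\eta$. Write $\operatorname{St}(\sigma)$ for the union of the closed simplices containing $\sigma$.

If $k\le1$, take $L=\mathcal T$ and $q=\mathrm{id}$, so that (T1) is Brouwer's theorem. The complexes $V(\operatorname{St}\sigma)$ are $k$-connected and increase with $\sigma$. Induction over skeleta gives $f:L^{(k+1)}\to Y$ with $f(\sigma)\subseteq V(\operatorname{St}\sigma)$. Then $\Phi=\phi\circ f$ satisfies (T2).

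From now on let $k\ge2$, and put $D=nm\ge3$. Let $M$ be the sphere $\partial\Delta\cong S^{D-1}$ with a $D$-cell attached by a map of degree two. It is a simply connected finite complex, and its homotopy groups are finite by Serre's theorem. The inclusion $\iota:\partial\Delta\to M$ is non-zero on $H_{D-1}$, so it is not null-homotopic.

Call a connected space $P$ of CW type *null* if the inclusion of constant maps $M\to\operatorname{Map}(P,M)$ is a weak equivalence. We use two published results.

- **Miller's theorem** (Mil84). If $G$ is a locally finite group and $M'$ is a connected finite-dimensional CW complex, the space of based maps $K(G,1)\to M'$ is weakly contractible. In particular, $K(G,1)$ is null.
- **Zabrodsky's lemma** (Dwy96, Sec. 3). If $F\to P'\to P$ is a fibration sequence of connected spaces of CW type and $F$ is null, then $\operatorname{Map}(P,M)\to\operatorname{Map}(P',M)$ is a weak equivalence. In particular, $P'$ is null exactly when $P$ is.

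The following consequence is standard.

**Lemma A.1.** *A simply connected CW complex with finitely many non-zero homotopy groups, all finitely generated, is null.*

*Proof.* The reduced cohomology of $K(\mathbb Q,2)$ with finite coefficients vanishes, so this space is null by obstruction theory. The fibration $K(\mathbb Q/\mathbb Z,1)\to K(\mathbb Z,2)\to K(\mathbb Q,2)$ shows that $K(\mathbb Z,2)$ is null. For abelian $G$, the path fibration shows that $K(G,l+1)$ is null whenever $K(G,l)$ is. Taking products covers every finitely generated abelian $G$ and every $l\ge2$. Now induct up the Postnikov tower. □

**Step 1: the enlarged input space.** For $\sigma\in\mathcal T$, let $V_\sigma$ be the safe complex of the closed $\eta$-neighborhood of $\sigma$ in $\Delta$. It is finite and simply connected, and $\sigma\subseteq\sigma'$ implies $V_{\sigma'}\subseteq V_\sigma$.

Construct $P_\sigma$ by downward induction on $\dim\sigma$. Start with $V_\sigma\cup\bigcup_{\sigma'\supsetneq\sigma}P_{\sigma'}$. Attach countably many new cells of dimension at least $k+2$ to kill all homotopy groups above degree $k$. Then

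$$P_\sigma^{(k+1)}=V_\sigma,\qquad P_{\sigma'}\subseteq P_\sigma\ \text{ for }\sigma\subseteq\sigma'.\tag{2}$$

For $l\le k$, we have $\pi_l(P_\sigma)=\pi_l(V_\sigma)$, which is finitely generated by Serre's theorem. Lemma A.1 shows that each $P_\sigma$ is null. Put

$$P=\bigcup_\sigma P_\sigma,\qquad B=\bigcup_\sigma\sigma\times P_\sigma\subseteq\Delta\times P.$$

Let $q:B\to\Delta$ be the projection, and let $A=q^{-1}(\partial\Delta)$.

**Step 2: the map $\iota q:A\to M$ does not extend over $B$.** We claim that $\operatorname{Map}(\mathcal S,M)\to\operatorname{Map}(q^{-1}\mathcal S,M)$ is a weak equivalence for every subcomplex $\mathcal S\subseteq\mathcal T$.

Build $\mathcal S$ one simplex at a time. Attaching $\sigma$ along $\partial\sigma$ attaches $\sigma\times P_\sigma$ to the preimage along $\partial\sigma\times P_\sigma$. Since $P_\sigma$ is null, the projections of these two products induce weak equivalences on $\operatorname{Map}(\cdot,M)$. This functor turns the attachments into homotopy pullbacks, so the claim follows by induction.

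For $\mathcal S=\Delta$, the claim shows that every map $B\to M$ is null-homotopic. For $\mathcal S=\partial\Delta$, it shows that $\iota q|_A$ is not. Hence there is no extension.

**Step 3: a finite subcomplex satisfies (T1).** Exhaust the countable complex $B$ by finite subcomplexes $B_1\subseteq B_2\subseteq\cdots$. Suppose each $B_l$ has a map $h_l:B_l\to\Delta$ that never agrees with $q$. By compactness, we may shrink $h_l$ slightly into the interior of $\Delta$ and keep this property. Send $b$ to the point where the ray from $h_l(b)$ through $q(b)$ meets $\partial\Delta$. This map equals $q$ on $A\cap B_l$. Thus $\iota q|_A$ extends over every $A\cup B_l$.

For each $l$, these extensions form finitely many homotopy classes relative to $A$. This follows from obstruction theory, because only finitely many cells are added and $M$ is simply connected with finite homotopy groups. König's lemma gives a sequence of classes compatible under restriction. By the homotopy extension property, we can choose representatives that extend one another. Their union extends $\iota q|_A$ over $B$, contradicting Step 2.

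So some $B_l$ has property (T1). A finite CW complex is a retract of a finite simplicial complex $L$ (Hat02, Cors. A.8 and A.10). Write the retraction as $(q,f):L\to B_l\subseteq\Delta\times P$. Restricting any map $L\to\Delta$ to $B_l$ proves (T1) for $L$.

**Step 4: property (T2).** Subdivide $L$ so that $\operatorname{diam}q(s)\le\eta$ for each simplex $s$. Let $P[s]$ be the union of the $P_\sigma$ for which $\sigma$ meets $q(s)$. This subcomplex contains $f(s)$ and increases with $s$.

Apply cellular approximation to $f$ on $L^{(k+1)}$, one simplex at a time. On each $s$, extend the homotopy already chosen on $\partial s$ and keep it inside $P[s]$. By (2), the resulting map $f'$ satisfies, for every simplex $s$ of $L$,

$$f'\big(s\cap L^{(k+1)}\big)\subseteq\bigcup_{\sigma\cap q(s)\ne\emptyset}V_\sigma .$$

If $b\in s$, then $q(b)$ is within $\eta$ of every $\sigma$ in this union. Prop. 4.2(ii) now gives (T2) for $\Phi=\phi\circ f'$ with $r=r_2$. □

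## B PROOFS FOR MAIN RESULTS

### B.1 Proof for Theorem 1

**Lemma B.1.** *Suppose an open subset of $\Theta\times\mathbb R^n$ has $k$-connected fibers $U_\theta$. There are a triangulation of $\Theta$ and a continuous map $h$ on its $(k+1)$-skeleton such that $h(\sigma)\subseteq U_\theta$ for every simplex $\sigma$ of that skeleton and every $\theta\in\operatorname{St}(\sigma)$.*

*Proof.* A compact subset of $U_\theta$ lies in $U_{\theta'}$ for all nearby $\theta'$. A Lebesgue number therefore gives the assertion on the $0$-skeleton of a fine triangulation.

Suppose the assertion holds on the $j$-skeleton of $\mathcal T$, where $j\le k$. For a $(j+1)$-simplex $\sigma$ and $\theta\in\operatorname{St}(\sigma)$, the map $h|_{\partial\sigma}$ extends to a map $\sigma\to U_\theta$. By compactness there is $\gamma>0$ with the following property. For every such $\sigma$ and every $Z\subseteq\operatorname{St}(\sigma)$ of diameter less than $\gamma$, one extension works for all $\theta\in Z$.

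Choose a subdivision $\mathcal T'$ in which the closed star of each vertex $u$ has diameter less than $\gamma$ and lies in the open star of a vertex $\alpha(u)$ of $\mathcal T$. Then $\alpha$ is simplicial and $\operatorname{St}(\sigma')\subseteq\operatorname{St}(\alpha\sigma')$. Use $h\circ\alpha$ on the $j$-skeleton and on the $(j+1)$-simplices that $\alpha$ collapses. On any other $(j+1)$-simplex $\sigma'$, compose $\alpha$ with the extension for $Z=\operatorname{St}(\sigma')$. □

**(i)** Let $N=\lfloor m^{1/a}\rfloor$ and $\Lambda_N=\{\frac1{2N},\frac3{2N},\dots,\frac{2N-1}{2N}\}$. For $k=-1$, use the constant heads $\Lambda_N^n$.

For $k\in\{0,1\}$, let $\operatorname{pr}$ be the projection onto the first $k+1$ coordinates. Take $h$ from Lemma B.1 and put

$$O_\sigma=\bigcap_{\theta\in\operatorname{St}(\sigma)}\operatorname{pr}(U_\theta).$$

These sets increase with $\sigma$, and they are open because $\operatorname{St}(\sigma)$ is compact. Components of open subsets of $\mathbb R$ are intervals, and components of open subsets of $\mathbb R^2$ have contractible universal covers. Thus every sphere of dimension at least $k+1$ contracts in $O_\sigma$.

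We can therefore extend $\operatorname{pr}\circ h$ over the remaining simplices, mapping each $\sigma$ into $O_\sigma$. This gives a continuous $p$ with $p(\theta)\in\operatorname{pr}(U_\theta)$ for all $\theta$. One of the heads $(p(\theta),c)$, $c\in\Lambda_N^a$, is then within $1/(2N)$ of $U_\theta$. For a regular instance, use the continuous function $p(\theta)=\min\{x_1:x\in\mathcal C_\theta\}$ in the same way.

**(ii)** An open subset of $\mathbb R^n$ has no homology in degrees $n$ and above. If it is $(n-1)$-connected, the Hurewicz theorem makes it $k$-connected for every $k$. Lemma B.1 then gives a continuous selection on all of $\Theta$. Its graph is compact and lies in the open set $\{g<0\}$, so any sufficiently close ReLU approximation is also a selection.

**(iii)** The case $n=2$ follows from (i). Let $n\ge3$ and $S^n=\mathbb R^n\cup\{\infty\}$. Let $Z_\theta$ be the component of $S^n\setminus U_\theta$ containing $\infty$, and put $\hat U_\theta=S^n\setminus Z_\theta$.

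The family $\hat U_\theta$ has open graph. Indeed, suppose $x_l\in Z_{\theta_l}$ and $(\theta_l,x_l)\to(\theta,x)$. A subsequence of $Z_{\theta_l}$ has a connected Hausdorff limit that contains $x$ and $\infty$ and misses $U_\theta$. Hence $x\in Z_\theta$.

Next, each $\hat U_\theta$ is $(n-1)$-connected. It is the directed union of the open sets $A=S^n\setminus F$, where $F$ ranges over the relatively clopen subsets of $S^n\setminus U_\theta$ containing $\infty$. The open set $A'=U_\theta\cup F$ satisfies $A\cup A'=S^n$ and $A\cap A'=U_\theta$. Mayer–Vietoris gives $\tilde H_l(A)=\tilde H_l(A')=0$ for $l\le n-2$, and van Kampen's theorem gives $\pi_1(A)*\pi_1(A')=1$. So each $A$, and hence $\hat U_\theta$, is $(n-2)$-connected. Since $Z_\theta$ is connected, Alexander duality gives $H_{n-1}(\hat U_\theta)=0$. The Hurewicz theorem completes the claim.

The proof of (ii) now gives a continuous $p(\theta)\in\hat U_\theta$. Every line through $p(\theta)$ meets $U_\theta$, since otherwise it would lie in $Z_\theta$. The heads $(p_1(\theta),\dots,p_{n-1}(\theta),c)$, $c\in\Lambda_m$, have error at most $1/(2m)$. □

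### B.2 Proof for Theorem 2

Props. 4.3 and 4.1 give the instance and (1). For $k=0$ we have $a=n-1\ge2$, and for $k\ge1$ we have $a=n-2\ge3$. In both cases $(11000\,n^2)^{1/a}\le\sqrt{99000}<315$, which gives the constant $1/630$. The upper bound follows from Theorem 1(i), because $E_k\le E_1$ for $k\ge1$ and $2\lfloor t\rfloor\ge t$ for $t\ge1$. □

### B.3 Proof for Proposition 5.1

Theorem 1 gives both upper bounds. For the lower bounds, take $\Theta=\Delta$. Given $N$ and $0<r<1/(2N)$, choose a set $\Lambda\subset(0,1)$ of $N+1$ numbers more than $2r$ apart. Let $\delta>0$ be small.

For $k=-1$, take $N=\lfloor m^{1/n}\rfloor$ and

$$g(x,z)=\min_{c\in\Lambda^n}\max\Big\{\|x-c\|-\delta,\ r-\min_i\|z_i-c\|\Big\}.$$

Each obstacle is within $r$ of at most one $c$. Since $(N+1)^n>m$, the set $U_z$ is non-empty.

For $k=n-2$, take $N=m$ and

$$g(x,z)=\max\Big\{\|x-\tfrac12\mathbf 1\|-\tfrac12,\ \min_{l\le n,\,c\in\Lambda}\max\big\{|x_l-c|-\delta,\ r-\min_i|z_{i,l}-c|\big\}\Big\}.$$

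Now $U_z$ is a union of open slabs in the open cube, with at least one slab for each coordinate $l$. Parallel slabs are disjoint, and any collection of slabs in distinct directions has a non-empty convex intersection. By the nerve theorem, $U_z$ is homotopy equivalent to a join of $n$ non-empty finite sets. It is therefore $(n-2)$-connected.

In both cases, every point of $\mathcal C_z$ is at distance at least $r-\delta$ from every $z_i$. Brouwer's theorem, applied to the clipped heads, gives error at least $r-\delta$. Let $\delta\to0$ and $r\to1/(2N)$. □

### B.4 Proof for Proposition 5.2

For $y\in[0,1]^{k+1}$, let $z(y)\in\Delta$ list the points $(y,c)$ with $c\in\Lambda_N^{n-k-1}$. This parameter cube has dimension $k+1$, so Lemma B.1 gives a continuous $h(y)\in U_{z(y)}$ on all of it. By Brouwer's theorem, there is $y$ equal to the first $k+1$ coordinates of $h(y)$. Then $h(y)$ is within $1/(2N)$ of some $z_i(y)$. □
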